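# TIME-FREQUENCY SPARSITY IS OPTIMAL UP TO CONSTANTS FOR PROCESSES WITH COMPACT CORRELATION SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive estimators of the Wigner-Ville spectrum (WVS) rely on sparsity in the time-frequency (TF) plane. We show that no other orthonormal basis improves on this sparsity by more than constant factors, for any finite-energy process whose expected ambiguity function is supported in a given compact set. The number of Karhunen–Loève eigenvalues above a threshold and the area on which the WVS magnitude exceeds that threshold agree within a factor $1+\delta$, once the threshold is changed by a constant factor. This holds at every threshold, and the support need not be small.

We then consider the excess mean square error that compression adds to the Gabor-based estimator of Jung, Tauböck, and Hlawatsch. For each process, we determine its least possible value up to constants and a factor $1\pm\delta$ in the number of measurements. This second result assumes a Gaussian process, a matched Gaussian window, and a matched grid with $TF\ge1.1$ and a small product of $TF$ and the correlation spread. The lower bound covers all adaptive linear measurements and all decoders. The upper bound uses knowledge of the process statistics.

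***Index Terms*—** Nonstationary spectral estimation, underspread processes, Karhunen–Loève expansion, compressed sensing, Weyl law, lower bounds

## 1. INTRODUCTION

Jung, Tauböck, and Hlawatsch [1] estimate the WVS of a nonstationary process from a few linear combinations of its Gabor coefficients (see [2] for a variant). They bound the resulting excess mean square error (MSE) in terms of a *TF sparsity profile*, which measures the WVS outside its largest samples. One might try to improve on this by using a basis adapted to the process, or by using better measurements and decoders. We give limits to both approaches that hold for each individual process.

Let $X(t)$ be a zero-mean, circularly symmetric process with finite mean energy $\bar E_X$, correlation operator $R$, WVS $\overline W_X$, and expected ambiguity function (EAF) $\bar A_X$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $R$ are the variances in the Karhunen–Loève (KL) basis, which concentrates the mean energy best. Let $\overline W_X^{\,*}$ be the decreasing rearrangement of $|\overline W_X|$ with respect to area. If $\bar A_X$ is supported in a disc of radius $r$ about the origin, we prove that

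$$
C^{-1}\,\overline W_X^{\,*}\big((1+\delta)k\big)\;\le\;\lambda_{k+1}\;\le\;C\,\overline W_X^{\,*}\big((1-\delta)k\big)\qquad\text{for all }k\ge0, \tag{1}
$$

where $\delta\in(0,1)$ is arbitrary and $C$ depends only on $\delta$ and $r$.

That the WVS of an underspread process imitates its eigenvalues is a familiar principle [3, 4]. The error bounds given there are additive and are small only for a small spread. They do not resolve eigenvalues far below $\lambda_1$, which determine a sparsity profile. For a fixed compact support, an operator is known to lie in the Schatten $p$-class, $1\le p\le\infty$, exactly when its Weyl symbol lies in $L^p$ [5, 6]. It is also known to have infinite rank unless it vanishes [7, 8]. The symbol-based asymptotics of [9] require hypoellipticity. We know of no earlier termwise comparison such as (1).

The paper is organized as follows. Section 2 states the comparison for general operators, and Section 3 proves it. In Section 4, we apply it to the sparsity profile of [1] and derive matching bounds on the excess MSE.

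## 2. KL EIGENVALUES AND THE WVS

### 2.1. Operators and Symbols

We use the standard phase-space calculus [10]. For $z=(t,f)$ and $w=(t',f')$, let $[z,w]\triangleq ft'-f't$ and $(U_zx)(t_0)\triangleq e^{j2\pi f(t_0-t/2)}x(t_0-t)$. Then $U_zU_w=e^{j\pi[z,w]}U_{z+w}$. Let $g(t)\triangleq2^{1/4}e^{-\pi t^2}$ and $g_z\triangleq U_zg$. We have

$$
\langle g_w,g_z\rangle=e^{-j\pi[z,w]-\pi|z-w|^2/2},\qquad \int g_z\otimes g_z\,dz=I .
$$

In particular, every orthogonal projection $\Pi$ satisfies

$$
\operatorname{rank}\Pi=\int\|\Pi g_z\|^2dz. \tag{2}
$$

Consider a Hilbert–Schmidt operator $H=\int A(\xi)U_\xi\,d\xi$ whose spreading function $A\in L^2$ vanishes for $|\xi|>r$, and put $b\triangleq2\pi r$. Its Weyl symbol and its Gaussian-smoothed symbol are

$$
W(z)\triangleq\int A(\xi)e^{j2\pi[\xi,z]}d\xi,\qquad Q(z)\triangleq\langle Hg_z,g_z\rangle=\int A(\xi)e^{-\pi|\xi|^2/2}e^{j2\pi[\xi,z]}d\xi .
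$$

For $H=R$, we have $A=\bar A_X$ and $W=\overline W_X$, and $Q(z)$ is the variance of the Gabor coefficient $\langle X,g_z\rangle$.

Both symbols extend to entire functions on $\mathbb C^2$, bounded by $\|A\|_1e^{b|\operatorname{Im}\zeta|}$. They tend to zero as $|\operatorname{Re}\zeta|\to\infty$, uniformly for bounded $\operatorname{Im}\zeta$. Gaussian integration gives

$$
Q(z)=2\!\int W(z+y)e^{-2\pi|y|^2}dy,\qquad W(z)=2\!\int Q(z+jy)e^{-2\pi|y|^2}dy, \tag{3}
$$

$$
H=\int P(z)\,g_z\otimes g_z\,dz\quad\text{with}\quad P(z)\triangleq\int Q(z+jy)e^{-\pi|y|^2}dy. \tag{4}
$$

Evaluating $\langle U_\xi g_w,g_z\rangle$, we also obtain

$$
\langle Hg_w,g_z\rangle=\langle g_w,g_z\rangle\,Q\big(h(w,z)\big),\qquad h(w,z)\triangleq\tfrac12(w+z)+\tfrac j2J(w-z), \tag{5}
$$

where $J(v_1,v_2)\triangleq(v_2,-v_1)$.

### 2.2. Comparison of the Distribution Functions

Let $N_H(\alpha)$ be the number of singular values $\lambda_k(H)$ exceeding $\alpha>0$. For a function $G$, let $m_G(\alpha)$ be the area of $\{z\in\mathbb R^2:|G(z)|>\alpha\}$. We write $m\preceq m'$ if for every $\delta>0$ there is a $C$, depending only on $\delta$ and $r$, such that

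$$
m(C\alpha)\le(1+\delta)\,m'(\alpha)\qquad\text{for all }\alpha>0 .
$$

This relation is transitive.

**Theorem 1.** *For Hilbert–Schmidt operators whose spreading function vanishes for $|\xi|>r$,*

$$
N_H\preceq m_W\preceq m_Q\preceq N_H .
$$

Inverting the distribution functions gives (1). Neither positivity nor self-adjointness is needed. The theorem shows that the Schatten $p$-norm of $H$ is equivalent to $\|W\|_p$ for every $p>0$. If $m_W$ is slowly varying at zero, it gives the exact asymptotics $N_H(\alpha)\sim m_W(\alpha)$ at a fixed spread.

We will apply Theorem 1 to the tails

$$
\mathcal T_\ell[m](a)\triangleq\int_0^\infty\big(m(\alpha)-a\big)_+\,\ell\alpha^{\ell-1}d\alpha,\qquad \ell=1,2 .
$$

Thus $\mathcal T_\ell[m_W](a)$ is the integral of $|W|^\ell$ outside the best region of area $a$, and $\mathcal T_\ell[N_H](n)=\sum_{k>n}\lambda_k^\ell$ for integer $n$. By a change of variables, $m\preceq m'$ implies

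$$
\mathcal T_\ell[m]\big((1+\delta)a\big)\le C\,\mathcal T_\ell[m'](a). \tag{6}
$$

**Dependence on the support.** The constant must grow with $r$. Let $A(\xi)=e^{-\pi|\xi|^2/2}$ for $|\xi|\le r$. Then $H$ is within $e^{-\pi r^2/2}$ of $g\otimes g$, so $N_H(e^{-\pi r^2/2})\le1$. On the other hand, $W\to2e^{-2\pi|z|^2}$ uniformly as $r\to\infty$, so $m_W(e^{-4})\ge2$ for large $r$. For $\delta<1$, the relation $m_W\preceq N_H$ therefore requires $C\ge e^{\pi r^2/2-4}$.

## 3. PROOF OF THE COMPARISON

We take $0<\delta<1/4$. Constants denoted by $C$ may change from line to line.

### 3.1. A Maximal Inequality

For $G=W$ or $G=Q$ and $z\in\mathbb R^2$, define

$$
G^\sharp(z)\triangleq\sup_{h\in\mathbb C^2}|G(z+h)|\,e^{-K|h|}.
$$

This is a complex, exponentially weighted version of Peetre's maximal function [11]. It satisfies $|G|\le G^\sharp$ and

$$
G^\sharp(z')\le e^{K|z-z'|}G^\sharp(z). \tag{7}
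$$

We call $z$ a *peak* if $G^\sharp(z)=|G(z)|$. We will show that most points of every superlevel set are peaks, starting in one variable.

**Lemma 1.** *Let $u$ be subharmonic on $\mathbb C$ with $u(x+jy)\le B+b|y|$ for some $B>0$, and suppose $\Omega\triangleq\{x\in\mathbb R:u(x)>0\}$ is bounded. There is an absolute constant $C_0\ge2$ such that, for $K\ge C_0b$,*

$$
u(x+h)\le u^+(x)+K|h|\qquad\text{for all }h\in\mathbb C
$$

*holds for all real $x$ outside a set of measure $C_0b|\Omega|/K$.*

*Proof.* By considering $u-\eta$ and letting $\eta\downarrow0$, we may assume that $\{x\in\mathbb R:u(x)\ge0\}$ is compact and use this set as $\Omega$. Put

$$
v\triangleq\max\{u,2b|y|\}-2b|y| .
$$

Poisson majorization in the two half-planes gives

$$
u(x+jy)\le b|y|+\frac B\pi\int_\Omega\frac{|y|\,dt}{(x-t)^2+y^2},
$$

so $v$ has compact support. Moreover, $v$ vanishes near every point of $\mathbb R\setminus\Omega$.

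Since $\max\{u,2b|y|\}$ is subharmonic, it follows that

$$
\mu\triangleq\frac{\Delta v}{2\pi}=\mu_+-\mu_-,\qquad \mu_+\ge0,\qquad d\mu_-=\frac{2b}\pi1_\Omega\,dx .
$$

Compact support implies $\mu(\mathbb C)=0$. Hence both parts have mass $2b|\Omega|/\pi$, and $v$ is the logarithmic potential of $\mu$. Thus

$$
v(x+h)-v(x)=\int\log\Big|1+\frac h{x-\omega}\Big|\,d\mu(\omega).
$$

Define

$$
\mathcal C(x)\triangleq\sup_{\rho>0}\Big|\int_{|\omega-x|>\rho}\frac{d\mu(\omega)}{x-\omega}\Big|,\qquad 
\mathcal M(x)\triangleq\sup_{\rho>0}\frac{(\mu_++\mu_-)\{|\omega-x|\le\rho\}}{\rho}.
$$

We split the integral into two regions.

- On $|x-\omega|>2|h|$, we use $\big|\log|1+a|-\operatorname{Re}a\big|\le|a|^2$ for $|a|\le1/2$. This region contributes at most $|h|(\mathcal C+C\mathcal M)$.
- On $|x-\omega|\le2|h|$, the integrand is at most $\log(3|h|/|x-\omega|)$, so $\mu_+$ contributes at most $3|h|\mathcal M$. Since $\mu_-$ has density at most $2b/\pi$, it contributes at most $Cb|h|$.

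As $v(x)=u^+(x)$, we obtain

$$
u(x+h)\le u^+(x)+C|h|\big(\mathcal C(x)+\mathcal M(x)+b\big).
$$

For any finite measure $\mu$ in the plane, the maximal Cauchy transform satisfies $|\{x\in\mathbb R:\mathcal C(x)>\beta\}|\le C\|\mu\|/\beta$ [12]. The Vitali covering lemma gives the corresponding bound for $\mathcal M$. Taking $\beta$ to be a small multiple of $K$ completes the proof. ∎

From now on, we set $K\triangleq3\sqrt2\,C_0b/\delta$.

**Lemma 2.** *For every $\alpha>0$, the set on which $G^\sharp>\max\{|G|,\alpha\}$ has area at most $\delta\,m_G(\alpha)$. Consequently,*

$$
m_{G^\sharp}(\alpha)\le(1+\delta)\,m_G(\alpha), \tag{8}
$$

*and the peaks with $|G(z)|>\alpha$ cover an area of at least $(1-\delta)\,m_G(\alpha)$.*

*Proof.* Let $u\triangleq\log(|G|/\alpha)$ and $K'\triangleq K/\sqrt2$, and define

$$
u_1(t,\omega)\triangleq\sup_{h_1\in\mathbb C}\{u(t+h_1,\omega)-K'|h_1|\}.
$$

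Apply Lemma 1 on each horizontal line. By Fubini's theorem, $u_1\le u^+$ on $\mathbb R^2$ outside an area $\delta\,m_G(\alpha)/3$. In particular, $\{u_1>0\}$ has area at most $2m_G(\alpha)$.

Since $K'\ge2b$, the function $e^{u_1}$ is continuous and vanishes at infinity on $\mathbb R^2$. Also, $u_1(t,\cdot)$ is subharmonic and satisfies the growth bound of Lemma 1. Applying the lemma on each vertical line gives

$$
\sup_{h_2\in\mathbb C}\{u_1(t,f+h_2)-K'|h_2|\}\le u_1^+(t,f)
$$

outside a further area $2\delta\,m_G(\alpha)/3$. The left side is at least $\log(G^\sharp/\alpha)$, because $K'(|h_1|+|h_2|)\le K|h|$. ∎

By (3), $|W|\le CQ^\sharp$ and $|Q|\le CW^\sharp$. Hence (8) gives $m_W\preceq m_Q$ and $m_Q\preceq m_W$. It remains to compare $N_H$ with $m_Q$.

### 3.2. Upper Bound on the Singular Values

Let $\Omega\triangleq\{Q^\sharp>\alpha\}$, and let $H_1$ be the integral in (4) restricted to $\Omega$. Since $|P|\le CQ^\sharp$, we have $\|H-H_1\|\le C\alpha$. For $w\notin\Omega$, inequality (7) gives

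$$
\|H_1g_w\|^2\le\int_\Omega|P(z)|^2e^{-\pi|z-w|^2}dz\le C\alpha^2\int_\Omega e^{2K|z-w|-\pi|z-w|^2}dz .
$$

The integral of the right side over all $w$ is at most $C\alpha^2|\Omega|$.

Let $\Pi$ project onto the right singular vectors of $H_1$ with singular values above $L\alpha$. Then $\|\Pi g_w\|\le\|H_1g_w\|/(L\alpha)$. Splitting (2) into $\Omega$ and its complement, we find

$$
N_H\big((L+C)\alpha\big)\le\operatorname{rank}\Pi\le(1+C/L^2)\,|\Omega| .
$$

For large $L$, this and (8) prove $N_H\preceq m_Q$.

### 3.3. Lower Bound on the Singular Values

Unless $r$ is small, $Q$ can oscillate on the scale of the window, and the $g_z$ need not be approximate singular vectors. We remove the oscillations by a complex TF shift. This use of an imaginary shift is borrowed from the theory of analytic cocycles [13].

**Complex shifts.** For $\zeta\in\mathbb C^2$, let

$$
H_\zeta\triangleq\int A(\xi)e^{j2\pi[\xi,\zeta]}U_\xi\,d\xi .
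$$

Its smoothed symbol is $Q(\zeta+\cdot)$, and $H_{\zeta+z}=U_z^*H_\zeta U_z$ for real $z$.

**Lemma 3.** *With $L\triangleq\exp(3b|\operatorname{Im}\zeta|/\delta)$, we have $N_{H_\zeta}(L\alpha)\le(1+\delta)N_H(\alpha)$.*

*Proof.* Let $\zeta=x+jy$. The product $D_k(H)\triangleq\lambda_1(H)\cdots\lambda_k(H)$ is the norm of the exterior power $\wedge^kH$. The entire function $v\mapsto\wedge^kH_{x+vy}$ has exponential type at most $kb|y|$, and its norm equals $D_k(H)$ for real $v$. The Phragmén–Lindelöf principle, applied to its matrix elements, gives

$$
D_k(H_\zeta)\le e^{kb|y|}D_k(H).
$$

The same holds with $H$ and $H_\zeta$ interchanged, because $H=(H_\zeta)_{-\zeta}$.

Put $n\triangleq N_H(\alpha)$ and $k\triangleq\lfloor(1+\delta)n\rfloor+1$. Unless $\lambda_k(H_\zeta)=0$,

$$
\lambda_k(H_\zeta)^{k-n}\le\frac{D_k(H_\zeta)}{D_n(H_\zeta)}\le e^{(k+n)b|y|}\frac{D_k(H)}{D_n(H)}\le e^{(k+n)b|y|}\alpha^{k-n}.
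$$

Since $(k+n)/(k-n)\le3/\delta$, we get $\lambda_k(H_\zeta)\le L\alpha$. ∎

**Local behavior of the shifted symbol.** Near most complex points, a function normalized at a peak behaves like a pure exponential. Let $B_Y$ denote the ball of radius $Y$ about the origin of $\mathbb C^2$.

**Lemma 4.** *There is a $K_1=K_1(K,\delta)$, and for every $\theta>0$ a radius $Y=Y(K,\delta,\theta)$, with the following property. Let $G$ be entire on $\mathbb C^2$ with $G(0)=1$ and $|G(h)|\le e^{K|h|}$. Then all $\zeta\in B_Y$, except for a fraction $\delta$ of the volume, satisfy $|G(\zeta)|\ge e^{-K_1Y}$ and*

$$
|G(\zeta+h)|\le|G(\zeta)e^{\gamma\cdot h}|\,e^{\theta(1+|h|^2)}\qquad\text{for all }h\in\mathbb C^2, \tag{9}
$$

*with some $\gamma=\gamma(\zeta)\in\mathbb C^2$, $|\gamma|\le K_1$.*

*Proof.* Take $Y\ge1$. In this proof, $C$ is absolute. The function $u\triangleq\log|G|$ is subharmonic on $\mathbb R^4$. By the sub-mean inequality, the mean of $|u|$ over $B_\rho$ is at most $2K\rho$.

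On $B_{2Y}$, write the Riesz decomposition

$$
u(\zeta)=v(\zeta)-\int_{B_{2Y}}|\zeta-\omega|^{-2}d\mu(\omega),
$$

where $\mu=\Delta u/(4\pi^2)\ge0$ and $v$ is harmonic. Testing $\Delta u$ against a cutoff supported in $B_{3Y}$ gives $\mu(B_{2Y})\le CKY^3$. Hence the mean of $|v|$ over $B_{2Y}$ is at most $CKY$. It follows that $|\nabla v|\le CK$ and $|\nabla^2v|\le CK/Y$ on $B_{3Y/2}$.

With $d\triangleq\zeta-\omega$, concavity of $x\mapsto-1/x$ gives

$$
|d|^{-2}-|d+h|^{-2}\le\big(2\operatorname{Re}\langle d,h\rangle+|h|^2\big)|d|^{-4}.
$$

We use this for $|d|>1$, and the trivial bound $|d|^{-2}$ for $|d|\le1$. For $\zeta\in B_Y$ with $G(\zeta)\ne0$ and $|h|\le Y/2$, we obtain

$$
u(\zeta+h)\le u(\zeta)+\operatorname{Re}(\gamma\cdot h)+\Theta(\zeta)(1+|h|^2),
$$

where

$$
|\gamma|\le CK+2\!\int_{B_{2Y}}|d|^{-3}d\mu,\qquad \Theta\le\frac{CK}Y+\int_{B_{2Y}}\min\{|d|^{-2},|d|^{-4}\}\,d\mu .
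$$

Averaged over $\zeta\in B_Y$, these bounds are at most $CK$ and $CK\log(3Y)/Y$, respectively. Take $K_1=CK/\delta$ and $Y$ large. By Markov's inequality, we have $|u(\zeta)|\le K_1Y$, $|\gamma|\le K_1$, and $\Theta\le\theta$ outside a fraction $\delta$.

At these points, and for $|h|>Y/2$,

$$
u(\zeta+h)-u(\zeta)-\operatorname{Re}(\gamma\cdot h)\le3(K+K_1)|h| .
$$

This is at most $\theta|h|^2$ once $Y\ge6(K+K_1)/\theta$. ∎

**Approximate singular vectors.** Let $z_0$ be a peak of $Q$ with $|Q(z_0)|>\alpha$. Apply Lemma 4 to $G=Q(z_0+\cdot)/Q(z_0)$ with $\theta\le1$, and let $\zeta$ be a nonexceptional point. Put

$$
\widetilde G(h)\triangleq G(\zeta+h)e^{-\gamma\cdot h}/G(\zeta).
$$

The Schwarz lemma on $|h|\le\theta^{-1/2}$, together with (9) outside this ball, gives

$$
|\widetilde G(h)-1|\le9\sqrt\theta\,|h|e^{|h|^2}. \tag{10}
$$

Choose $w\in\mathbb R^2$ with $w_1+jw_2=-(\gamma_1+j\gamma_2)/(2\pi)$, so that $|w|\le K_1$. We have

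$$
\frac{\langle g_w,g_z\rangle}{\langle g,g_z\rangle}=e^{-\pi|w|^2/2+\pi(w_1+jw_2)(z_1-jz_2)},\qquad 
\gamma\cdot h(0,z)=\tfrac12(\gamma_1+j\gamma_2)(z_1-jz_2).
$$

With this choice of $w$, the exponents linear in $z$ cancel in (5), which leaves

$$
\langle H_{z_0+\zeta}\,g_w,g_z\rangle=\beta\,\langle g,g_z\rangle\,\widetilde G\big(h(w,z)\big),\qquad 
\beta\triangleq Q(z_0+\zeta)e^{-\pi|w|^2/2+\gamma\cdot h(w,0)} .
$$

Since $|h(w,z)|^2=(|w|^2+|z|^2)/2$, inequality (10) implies

$$
\|H_{z_0+\zeta}\,g_w-\beta g\|^2=|\beta|^2\!\int e^{-\pi|z|^2}\big|\widetilde G(h(w,z))-1\big|^2dz\le C(K_1)\,\theta\,|\beta|^2 .
$$

We fix $\theta$ so that $C(K_1)\theta\le\delta^2$, which also fixes $Y$. Conjugating by $U_{z_0}$, we obtain

$$
\|H_\zeta U_{z_0}g_w-\beta g_{z_0}\|\le\delta|\beta|,\qquad |\beta|\ge\eta\alpha, \tag{11}
$$

where $\eta\triangleq e^{-K_1Y-3K_1^2}$ depends only on $\delta$ and $r$.

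**Counting.** By Lemma 2 and Fubini's theorem, there is a single $\zeta\in B_Y$ that is nonexceptional for a set of peaks $z_0$ of area at least $(1-\delta)^2m_Q(\alpha)$. Let $\Pi$ project onto the left singular vectors of $H_\zeta$ with singular values above $\delta\eta\alpha$. For these $z_0$, (11) gives $\|(I-\Pi)g_{z_0}\|\le2\delta$. By (2),

$$
N_{H_\zeta}(\delta\eta\alpha)\ge(1-4\delta^2)(1-\delta)^2\,m_Q(\alpha).
$$

Lemma 3 transfers this bound to $H$, at the cost of a factor $1+\delta$ in the count and $e^{3bY/\delta}$ in the threshold. Hence $m_Q\preceq N_H$, and Theorem 1 is proved. ∎

## 4. PERFORMANCE LIMITS OF COMPRESSIVE WVS ESTIMATION

As in [1], let the EAF be supported in $\mathcal S=[-\tau_{\max},\tau_{\max}]\times[-\nu_{\max},\nu_{\max}]$, with area $s_X$. We use the grid $\Lambda=T\mathbb Z\times F\mathbb Z$ and a Gaussian window, both matched to the aspect ratio $\tau_{\max}/\nu_{\max}$. We assume $1\le TF\le1/s_X$, where the upper bound is the non-aliasing condition.

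After a unitary dilation, $\mathcal S$ is a square, $T=F$, and the window is $g$. The Gabor coefficients are $c_p\triangleq\langle X,g_p\rangle$, $p\in\Lambda$, up to phase. We apply Theorem 1 with $r=1$ and Lemma 2 with $r=\sqrt{s_X/2}$. All constants then depend only on $\delta$, and

$$
\kappa\triangleq K\sqrt{TF}\le C\sqrt{TFs_X}. \tag{12}
$$

### 4.1. The Sparsity Profile

Let $n_G(\alpha)\triangleq TF\cdot\#\{p\in\Lambda:|G(p)|>\alpha\}$. Applying (7) on the grid cell centered at each $p$, and then (8), we get

$$
n_G(e^\kappa\alpha)\le n_{G^\sharp}(e^\kappa\alpha)\le m_{G^\sharp}(\alpha)\le(1+\delta)\,m_G(\alpha). \tag{13}
$$

The TF sparsity profile of [1] is $\sigma_X(S)\triangleq\bar E_X^{-1}\big|\sum_p\overline W_X(p)\big|$, where the sum omits the $S$ samples of largest magnitude.

**Corollary 1.** *Suppose that, in some orthonormal basis, all but $n$ coefficients of $X$ have total variance at most $\eta\bar E_X$. Then for $S\ge(1+\delta)n/(TF)$,*

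$$
\sigma_X(S)\le C\eta/(TF),
$$

*with $C=C(\delta)$. Likewise, the Gabor variances other than the $S$ largest sum to at most $C\eta\bar E_X/(TF)$.*

*Proof.* Ky Fan's principle gives $\mathcal T_1[N_R](n)\le\eta\bar E_X$. By (13) and Theorem 1, $n_W\preceq N_R$ and $n_Q\preceq N_R$. Now apply (6), noting that $\mathcal T_1[n_G](TF\,S)$ is $TF$ times the sum of all but the $S$ largest $|G(p)|$. ∎

Thus sparsity in any orthonormal basis, even one designed for the process, implies TF sparsity. The number of significant coefficients is essentially the same, apart from the undersampling factor $TF$.

### 4.2. The Excess MSE

The basic estimator of [1] is

$$
\widehat W_X(z)=\sum_{p\in\Lambda}|c_p|^2\psi(z-p),
$$

where the Fourier transform of $\psi$ is $TF\cdot1_{\mathcal S}$. A *compressive scheme* takes $M$ measurements $\langle X,w_i\rangle$ and outputs any function $\widehat W_{X,\mathrm{CS}}$ of them. Each $w_i\in L^2(\mathbb R)$ may depend on earlier outcomes and on independent randomness. The whole scheme may depend on $R$.

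Let $\Delta\varepsilon_{\min}(M)$ be the infimum, over all such schemes, of the excess MSE

$$
\Delta\varepsilon\triangleq\mathrm E\{\|\widehat W_{X,\mathrm{CS}}-\widehat W_X\|_2^2\}.
$$

This is the quantity bounded from above in [1, Eq. (17)]. Finally, define

$$
\mathcal R(a)\triangleq\mathcal T_2[m_W](a)=\min_{|\Omega|=a}\int_{\mathbb R^2\setminus\Omega}\overline W_X^{\,2}(z)\,dz .
$$

**Theorem 2.** *For every $\delta\in(0,1)$ there is a $C=C(\delta)$ such that the following holds in the above setting. If $X$ is Gaussian, $TF\ge1.1$, and $TFs_X\le1/C$, then for every $M\ge0$,*

$$
C^{-1}\,TFs_X\,\mathcal R\big((1+\delta)TF\,M\big)\;\le\;\Delta\varepsilon_{\min}(M)\;\le\;C\,TFs_X\,\mathcal R\big((1-\delta)TF\,M\big).
$$

The approximate MSE of the basic estimator in [1, Eq. (7)] equals $TFs_X\mathcal R(0)$. The least excess MSE is therefore given, up to the stated factors, by the same formula applied to the WVS outside the best region of area $TF\,M$. By Theorem 1, $\mathcal R$ can be replaced by the KL tail $\mathcal T_2[N_R]$.

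*Proof.* We work with a small $\delta$ and rescale it at the end. The Fourier transform of $\widehat W_X$ is $TF\cdot1_{\mathcal S}(\xi)Z(\xi)$, where

$$
Z(\xi)\triangleq\sum_p|c_p|^2e^{-j2\pi[\xi,p]} .
$$

The sums below converge because $R$ is trace class and $\{g_p\}$ is a Bessel sequence.

**Reduction to residual variances.** Condition on the measurements and the randomness of the scheme. By successive Gaussian conditioning (cf. [14]), $X$ is then Gaussian with covariance $R^{1/2}(I-\Pi)R^{1/2}$. Here, $\Pi$ projects onto the span of the $R^{1/2}w_i$ and has rank at most $M$. Let $\Gamma$ be the conditional covariance matrix of the $c_p$.

The parts of $Z(\xi)$ that are linear and quadratic in the centered coefficients are uncorrelated. Isserlis' formula therefore gives

$$
\operatorname{var}Z(\xi)\ge\sum_{p,q}|\Gamma_{pq}|^2e^{-j2\pi[\xi,p-q]}.
$$

Integrate this against the weight $(1-|\tau|/\tau_{\max})_+(1-|\nu|/\nu_{\max})_+$. This weight is at most $1_{\mathcal S}$, has integral $s_X/4$, and has a nonnegative Fourier transform. Every decoder thus satisfies

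$$
\Delta\varepsilon\ge\tfrac14(TF)^2s_X\,\mathrm E\Big\{\sum_p\Gamma_{pp}^2\Big\}. \tag{14}
$$

For $Q(p)>0$, we have $\Gamma_{pp}=Q(p)\rho_p$, where $\rho_p\triangleq\|(I-\Pi)e_p\|^2$ and $e_p\triangleq R^{1/2}g_p/\sqrt{Q(p)}$ is a unit vector.

**A well-conditioned set of coefficients.** By (12), we may assume that $\kappa$ is as small as needed. Let $\mathcal J_\alpha$ consist of the grid points whose cells contain a peak $z$ with $Q(z)>2\alpha$. By Lemma 2,

$$
TF\,|\mathcal J_\alpha|\ge(1-\delta)\,m_Q(2\alpha). \tag{15}
$$

For such a pair $p,z$, the Schwarz lemma on the ball of radius $1/K$ about $z$ gives $Q(p)\ge(1-3\kappa)Q(z)>\alpha$. Consequently,

$$
|Q(p+h)|\le\frac{e^\kappa}{1-3\kappa}\,Q(p)\,e^{K|h|}\qquad\text{for all }h\in\mathbb C^2 .
$$

We insert this into (5), both at $p$ and at $q$. The point $h(p,q)$ lies within $|p-q|$ of each, so for $p,q\in\mathcal J_\alpha$,

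$$
|\langle e_p,e_q\rangle|\le\frac{e^\kappa}{1-3\kappa}\,e^{K|p-q|-\pi|p-q|^2/2}.
$$

Since $\sum_{k\in\mathbb Z^2\setminus\{0\}}e^{-1.1\pi|k|^2/2}<0.85$, the off-diagonal row sums of this Gram matrix are at most $0.9$ for small $\kappa$. All its eigenvalues are then at least $0.1$.

**Lower bound.** Put $n\triangleq|\mathcal J_\alpha|$. Ky Fan's principle gives $\sum_{p\in\mathcal J_\alpha}\rho_p\ge0.1\,(n-M)$. By the Cauchy–Schwarz inequality,

$$
\sum_{p\in\mathcal J_\alpha}\rho_p^2\ge C^{-1}\big(n-(1+\delta)M\big)_+ .
$$

Integrating over the threshold and using (15), we obtain

$$
\sum_p\Gamma_{pp}^2=\int_0^\infty2\alpha\!\!\sum_{p:\,Q(p)>\alpha}\!\!\rho_p^2\;d\alpha\;\ge\;\frac1{C\,TF}\,\mathcal T_2[m_Q]\Big(\frac{1+\delta}{1-\delta}\,TF\,M\Big).
$$

This holds for every $\Pi$ of rank at most $M$. The lower bound now follows from (14), $m_W\preceq m_Q$, and (6).

**Upper bound.** Measure $c_p$ on the set $\mathcal J$ of the $M$ grid points with the largest $Q^\sharp(p)$. Replace every other $|c_p|^2$ by its mean $Q(p)$. Isserlis' formula and (5) give

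$$
\Delta\varepsilon\le(TF)^2s_X\sum_{p,q\notin\mathcal J}|\langle Rg_p,g_q\rangle|^2\le C\,(TF)^2s_X\sum_{p\notin\mathcal J}Q^\sharp(p)^2 .
$$

The right side equals $C\,TFs_X\,\mathcal T_2[n_{Q^\sharp}](TF\,M)$. Applying (13), $m_Q\preceq m_W$, and (6) completes the proof. ∎

## 5. CONCLUSION

For processes with a compactly supported EAF, the KL eigenvalues and the sorted WVS magnitudes are comparable term by term, up to a constant factor and an arbitrarily small dilation of the index. A change of orthonormal basis therefore gains at most constant factors over TF sparsity. For Gaussian processes on a matched grid with $TF\ge1.1$ and small $TFs_X$, we also determined the least excess MSE of compression up to such factors.

The scheme attaining this error knows the process statistics. We do not claim that basis pursuit, or any scheme without this knowledge, attains it. The results assume exact EAF support, and the constants have not been optimized.

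## 6. REFERENCES

[1] A. Jung, G. Tauböck, and F. Hlawatsch, "Compressive spectral estimation for nonstationary random processes," in *Proc. IEEE ICASSP 2009*, pp. 3029–3032.

[2] A. Jung, G. Tauböck, and F. Hlawatsch, "Compressive spectral estimation for nonstationary random processes," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1203.5475.

[3] W. Kozek, *Matched Weyl-Heisenberg Expansions of Nonstationary Environments*. PhD thesis, Vienna University of Technology, 1997.

[4] G. Matz and F. Hlawatsch, "Nonstationary spectral analysis based on time-frequency operator symbols and underspread approximations," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1067–1086, 2006.

[5] F. Luef and H. J. Samuelsen, "Fourier restriction for Schatten class operators and functions on phase space," *Int. Math. Res. Not.*, 2025.

[6] M. Mishra and M. K. Vemuri, "The Weyl transform of a compactly supported distribution," arXiv:2409.16835.

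[7] E. K. Narayanan and P. K. Ratnakumar, "Benedicks' theorem for the Heisenberg group," *Proc. Amer. Math. Soc.*, vol. 138, pp. 2135–2140, 2010.

[8] M. K. Vemuri, "Benedicks' theorem for the Weyl transform," arXiv:1604.06940.

[9] T. Allard and H. Bölcskei, "Entropy and minimax risk of hypoelliptic pseudodifferential operators," arXiv:2603.23744.

[10] G. B. Folland, *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.

[11] J. Peetre, "On spaces of Triebel-Lizorkin type," *Ark. Mat.*, vol. 13, pp. 123–130, 1975.

[12] P. Mattila and M. S. Melnikov, "Existence and weak-type inequalities for Cauchy integrals of general measures on rectifiable curves and sets," *Proc. Amer. Math. Soc.*, vol. 120, pp. 143–149, 1994.

[13] A. Avila, "Global theory of one-frequency Schrödinger operators," *Acta Math.*, vol. 215, pp. 1–54, 2015.

[14] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.
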